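\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Reg}{\mathbf{Reg}_T}
\newcommand{\Fit}{\mathbf{Fit}_T}
\newcommand{\Viol}{\mathbf{Viol}_T}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On Distributed Online Convex Optimization with Group-Wise Variation:\\
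A Helly Theorem for Dynamic Regret and Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed online convex optimization in $\R^d$, where each of $n$ agents has its own time-varying constraints. The usual condition for sublinear dynamic regret and fit is that the solution of the whole network's problem moves slowly. We ask whether it is enough that each small group of agents, ignoring the constraints of the others, has a slowly moving solution. For the agent-averaged fit of Sharma et al., the answer is yes for groups of $d+1$ agents and no for groups of $d$. If groups of $d+1$ agents have mean path length $C$, then regret and fit of order $T^{d/(d+1)}(\Delta(1+C))^{1/(d+1)}$ are achievable on any network of diameter $\Delta$. This holds uniformly in $n$, without Slater's condition, and even when the global solution has linear path length. More generally, in every fixed dimension we determine the minimax rate up to constant factors, jointly in the horizon, path length, group size, number of agents and diameter. The main tool is a Helly-type rule which merges the proposals of the groups into one action before the constraints are revealed. A gradient method with ordinary consensus steps is also sublinear under the same condition, at a slower rate.
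\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a decision is made first and its cost is revealed afterwards \cite{zinkevich}. In applications such as network resource allocation \cite{chen} and multi-agent tracking \cite{shahrampour}, the data are spread over a network and the best decision changes with time. Sharma, Khanduri, Shen, Bucci and Varshney \cite{sharma} studied this situation with local, time-varying constraints. They bounded the dynamic regret and the fit in terms of $C_T^*$, the path length of the minimizers of the global constrained problem.

The two sides of their result treat the agents differently. The fit is an \emph{average} over the agents who hold the constraints, so one agent has weight $1/n$. The path length $C_T^*$ is defined through the \emph{intersection} of all the constraints, so one agent per round can make it linear. The larger the network, the more demanding the hypothesis $C_T^*=o(T)$ becomes. This suggests the following question.
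\begin{quote}
\emph{If small groups of agents could each satisfy their own constraints while moving slowly, can the whole network achieve sublinear regret and fit? How large must the groups be, and what is the best rate?}
\end{quote}
Different groups may follow unrelated paths, and the average of these paths can violate the constraints of most agents. An answer therefore needs another way to combine them.

\subsection{Related Work}
\textbf{Dynamic Regret:} Against comparators of path length $P$, the optimal regret is of order $\sqrt{T(1+P)}$ \cite{zhang}. If entire functions are revealed, playing the previous minimizer gives $O(1+C_T^*)$ against the minimizers; see \cite{yang}. Other bounds use the variation of the functions themselves \cite{besbes}.

\textbf{Constraints:} Dynamic regret and fit under time-varying constraints were bounded in \cite{chen}, using Slater's condition. When one point satisfies all the constraints, $O(\sqrt T)$ static regret and $O(\sqrt T\log T)$ violation are possible without that condition \cite{sinha,yu}. Moving comparators are treated in \cite{supantha}, and nested convex body chasing is used in \cite{sarkar}. For adversarial constraints, these guarantees refer to a point or a sequence that satisfies all the constraints of each round.

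\textbf{Distributed OCO Problems:} Building on \cite{shahrampour}, the work \cite{sharma} obtains regret $O(T^{\max\{a,1-a+b\}}+T^aC_T^*)$ for $0<b<a<1$, with a fit bound that also grows with $C_T^*$. Later work bounds a network violation in which all the local constraints are stacked \cite{yi}, and treats nonseparable constraints \cite{pan}. It also compares with globally feasible decisions. Nearly tight network dependence without functional constraints is known \cite{wan}. Our lower bounds borrow from that literature the device of holding the data fixed while information crosses the network.

\textbf{Helly-Type Methods:} Small subsets of constraints are the basis of randomized linear programming \cite{clarkson}, constraints consensus \cite{notarstefano} and the scenario approach \cite{calafiore}. The last is the closest to our question. It shows that the minimizer under $k$ random constraints violates an expected fraction at most $d/(k+1)$ of all the constraints. Following one random group thus leaves a term $dT/(k+1)$ in the fit bound, which is linear for every fixed $k$. Intersections of convex hulls are also used to merge vectors in Byzantine agreement \cite{vaidya}. Our merging rule uses zonoid trimmed regions \cite{koshevoy}. Its analysis combines Greenberg's supermajority argument \cite{greenberg} with the optimal fractional Helly theorem \cite{kalai,eckhoff}. We know of no earlier study of the question above.

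\subsection{Our Contributions}
We introduce $C_T^{(k)}$, the mean path length of a group of $k$ agents. It is never larger than $C_T^*$, and can be far smaller. For $k\ge d+1$, we give an algorithm whose dynamic regret and fit are at most a constant, depending only on $d$, times
\[
 M+\min\Big\{(T/k)^{\frac d{d+1}}M^{\frac1{d+1}},\ (n/k)^dM\Big\},
 \qquad M=\Delta\big(1+C_T^{(k)}\big).
\]
It needs to know neither $T$ nor $C_T^{(k)}$. We prove a matching lower bound, and show that for $k\le d$ the fit can be linear even when $C_T^{(k)}=0$. The optimal algorithm relays the revealed functions through the network and tracks every group. We therefore also show that a gradient method, with the same feedback and communication as in \cite{sharma}, is sublinear when $C_T^{(d+1)}=o(T)$.

\subsection{Paper Organization and Notations}
Section \ref{sec_prob} defines the problem and the group-wise variation. Section \ref{sec_back} lists the assumptions and the three published results that we use. The algorithm is in Section \ref{sec_alg}, the bounds are in Section \ref{sec_bounds}, and Section \ref{sec_conc} concludes. The proofs are in the appendices.

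\textbf{Notations:} We write $[n]=\{1,\dots,n\}$. The norm is Euclidean, $[\cdot]_+$ is the componentwise positive part, and $\mathcal P_{\Z}$ is the projection onto $\Z$. The symbols $O_d$ and $\Theta_d$ hide factors that depend only on the dimension $d$.

\section{Problem Formulation}\label{sec_prob}
There are $n\ge2$ agents. In round $t$, agent $i$ chooses $\bx_{i,t}\in\X\subset\R^d$. It then learns its loss $f_{i,t}:\X\to\R$ and its constraint function $g_{i,t}:\X\to\R^m$, and exchanges messages with its neighbors. With $f_t=\frac1n\sum_if_{i,t}$, the benchmark is
\begin{equation}\label{eq_problem}
 \bx_t^*\in\argmin_{\bx\in\X}\{f_t(\bx):g_{i,t}(\bx)\le\mathbf 0\ \ \forall i\in[n]\}.
\end{equation}
We put $f_t^*=f_t(\bx_t^*)$ and $C_T^*=\sum_{t<T}\|\bx_{t+1}^*-\bx_t^*\|$.

\subsection{Performance Metrics}
We use the dynamic regret and fit of \cite{sharma}:
\[
 \Reg=\frac1n\sum_{j=1}^n\sum_{t=1}^T\big(f_t(\bx_{j,t})-f_t^*\big),\qquad
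 \Fit=\frac1{n^2}\sum_{i,j=1}^n\Big\|\Big[\sum_{t=1}^Tg_{i,t}(\bx_{j,t})\Big]_+\Big\|.
\]
Let $v_{i,t}(\bx)=\|[g_{i,t}(\bx)]_+\|$. Our upper bounds hold for the larger quantity
\[
 \Viol=\frac1{n^2}\sum_{i,j=1}^n\sum_{t=1}^Tv_{i,t}(\bx_{j,t})\ \ge\ \Fit,
\]
which allows no cancellation between rounds. To treat losses and constraints together, define the \emph{errors}
\[
 e_{i,t}(\bx)=\tfrac12\big([f_t(\bx)-f_t^*]_++v_{i,t}(\bx)\big),\qquad e_t=\frac1n\sum_{i=1}^ne_{i,t}.
\]
If all the agents play the same point $\bx_t$ in each round, then
\begin{equation}\label{eq_error}
 [\Reg]_++\Viol\le2\sum_{t=1}^Te_t(\bx_t).
\end{equation}

\subsection{Group-Wise Variation}
A \emph{group} is a tuple $S=(i_1,\dots,i_k)\in[n]^k$, with repetitions allowed. Expectations over $S$ are uniform. The points acceptable to $S$ in round $t$ are
\[
 \Y_{S,t}=\{\bx\in\X:\ f_t(\bx)\le f_t^*,\ \ g_{i,t}(\bx)\le\mathbf0\ \ \forall i\in S\}.
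\]
This set contains $\bx_t^*$, and $e_{i,t}$ vanishes on it for every $i\in S$. We define
\begin{equation}\label{eq_groupvar}
 C_S=\min\Big\{\sum_{t<T}\|\bu_{t+1}-\bu_t\|:\ \bu_t\in\Y_{S,t}\ \ \forall t\Big\},\qquad C_T^{(k)}=\E_S\,C_S.
\end{equation}
Then $C_T^{(1)}\le C_T^{(2)}\le\dots\le C_T^*$. Also, $C_S$ is at most the path length of the minimizers of \eqref{eq_problem} with only the constraints of $S$ retained.

\begin{rem}\label{rem_example}
Let $\X=[0,1]$ and let the losses be zero. The agents take turns, and in each round only the agent whose turn it is has a nonzero constraint. A fair coin decides whether it is $x\le0$ or $1-x\le0$. Then $\E\,C_T^*=(T-1)/2$, while every group has $C_S\le k\lceil T/n\rceil$. Moreover, any action violates the active constraint by $1/2$ in expectation. So the stacked violation of \cite{yi} is linear however large $n$ is. A guarantee that is uniform in $n$ needs the averaging in the fit of \cite{sharma}.
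\end{rem}

\section{Background and Assumptions}\label{sec_back}
\subsection{Network}
\textbf{Assumption A:} The communication graph is fixed, undirected and connected, with known diameter $\Delta$. A message crosses one edge per round.

\smallskip
Thus data revealed in round $t$ can affect the action of an agent at distance $r$ from round $t+r$ onwards. For the lower bounds, we call the graph \emph{$\delta$-separated} if it has node sets $\A$ and $\B$, each of size at least $n/4$, at distance at least $\delta$, where $\delta$ is a positive integer. Every graph is $1$-separated. Paths, cycles and square grids are $\delta$-separated with $\delta=\Omega(\Delta)$.

\subsection{Local Losses and Constraints}
\textbf{Assumption B:}
\begin{enumerate}
\item[(B1)] $\X$ is convex and compact, with diameter at most $1$.
\item[(B2)] The functions $f_{i,t}$ and the components of $g_{i,t}$ are convex. The maps $f_{i,t}$ and $g_{i,t}$ are $1$-Lipschitz.
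\item[(B3)] Problem \eqref{eq_problem} is feasible in every round.
\end{enumerate}
The unit constants are a choice of scale. Slater's condition is not assumed. Each $e_{i,t}$ is convex and $1$-Lipschitz, and vanishes at $\bx_t^*$, so it takes values in $[0,1]$.

\subsection{Intersections of Convex Sets}
\begin{lemma}[Fan's KKM lemma \cite{fan}]\label{lem_kkm}
For each $\bx\in\X$, let $F_\bx\subseteq\X$ be closed. Suppose that the convex hull of every finite set $\{\bx_1,\dots,\bx_N\}\subseteq\X$ lies in $\bigcup_lF_{\bx_l}$. Then $\bigcap_{\bx\in\X}F_\bx\neq\emptyset$.
\end{lemma}

\begin{lemma}[Fractional Helly theorem \cite{kalai,eckhoff}]\label{lem_kalai}
Let $K_1,\dots,K_n\subseteq\R^d$ be convex, let $Q$ be a probability distribution on $[n]$, and let $\beta\le1$. Suppose that $Q\{i:\bx\in K_i\}\le\beta$ for every $\bx$. Then $d+1$ sets drawn independently from $Q$ have empty intersection with probability at least $(1-\beta)^{d+1}$.
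\end{lemma}

The published form says that if a fraction $\alpha$ of the $(d+1)$-element subfamilies of a finite family intersect, then some point lies in at least a fraction $1-(1-\alpha)^{1/(d+1)}$ of the sets. The weighted form follows by taking $\lfloor NQ(i)\rfloor$ copies of $K_i$ and letting $N\to\infty$.

\subsection{Chasing Convex Sets}
\begin{lemma}[Sellke \cite{sellke}; see also \cite{argue}]\label{lem_chase}
There is a deterministic online rule with the following property. Starting at $\by_0$, it receives nonempty compact convex sets $\Y_1,\Y_2,\ldots\subset\R^d$, and chooses $\by_t\in\Y_t$ after seeing $\Y_t$. For every $T$ and every sequence $\bu_t\in\Y_t$, with $\bu_0=\by_0$,
\[
 \sum_{t=1}^T\|\by_t-\by_{t-1}\|\le d\sum_{t=1}^T\|\bu_t-\bu_{t-1}\|.
\]
\end{lemma}

\section{Distributed Trimmed-Hull Consensus Algorithm}\label{sec_alg}
Fix $k\ge d+1$. Suppose that each group $S$ proposes a point $\bp_S\in\X$, which does not depend on the order of its members. For $\Lambda\ge1$, the \emph{trimmed hull} of agent $i$ is
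\begin{equation}\label{eq_hull}
 \Z_i=\Big\{\E[\omega(S)\,\bp_S\mid i_1=i]\ :\ 0\le\omega\le\Lambda,\ \ \E[\omega(S)\mid i_1=i]=1\Big\}.
\end{equation}
It is a nonempty compact convex subset of $\X$. Its points are averages of the proposals of the groups of agent $i$, in which no group has more than $\Lambda$ times its uniform weight. For any nonnegative, convex, $1$-Lipschitz function $h$, Jensen's inequality gives
\begin{equation}\label{eq_jensen}
 h(\bz)\le\dist(\bz,\Z_i)+\Lambda\,\E[h(\bp_S)\mid i_1=i],\qquad\bz\in\X.
\end{equation}
A point close to most of the hulls is therefore good for most of the agents, whatever their next functions are, provided that the proposals are good on average. Algorithm \ref{alg1} plays such a point. Throughout,
\[
 \kappa=2(d+1)^{d+2},\qquad \epsilon_0=\frac{k}{5dn}.
\]

\begin{algorithm}[t]
\caption{Trimmed-hull consensus (run by every agent)}\label{alg1}
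\begin{algorithmic}[1]
\State \textbf{Input}: group size $k\ge d+1$; a common point $\bx_0\in\X$
\State \textbf{Initialize}: $\by_{S,s}=\bx_0$ for all $S\in[n]^k$ and $s\le0$
\For{$t=1,2,\dots$}
 \If{$s=t-\Delta\ge1$}
  \State For each $S$, pass $\Y_{S,s}$ to its copy of the rule of Lemma \ref{lem_chase}, and obtain $\by_{S,s}$
  \State $\mu_s=\E_S\,e_{i_1,s}(\bp_{S,s})$ \hfill (Mean group error)
 \EndIf
 \State\label{line_prop} $\bp_{S,t}=\by_{S,t-\Delta}$ for each $S$ \hfill (Group proposals)
 \State $M_t=\Delta+\sum_{1\le s\le t-\Delta}\mu_s$
 \State $\epsilon_t=\min\big\{\frac12,\ \max\{\epsilon_0,\ (kM_t/t)^{1/(d+1)}\}\big\}$
 \State Form the hulls $\Z_{i,t}$ in \eqref{eq_hull} from $\{\bp_{S,t}\}$, with $\Lambda=\kappa\epsilon_t^{-d}$
 \State Play the least-norm $\bx_t\in\argmin_{\bz\in\X}\frac1n\sum_i\dist(\bz,\Z_{i,t})$ \hfill (Consensus step)
 \State Observe the local functions, and relay all newly learned functions to the neighbors
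\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rem}
At the start of round $t$, every agent knows all the functions of rounds $s\le t-\Delta$, and hence $f_s^*$ and the sets $\Y_{S,s}$. So all the agents compute the same $\bx_t$. The consensus step is a convex program in $\bz$ and $n^k$ weights.
\end{rem}

\section{Dynamic Regret and Fit Bounds}\label{sec_bounds}
We first show that the trimmed hulls always come close to a common point. We then turn this into a bound on the total error.

\subsection{Some Intermediate Results}
The first lemma finds a point that no supermajority wants to leave, when each agent's vote is weighted by its own cost at that point. It adapts Greenberg's theorem \cite{greenberg} to weights that depend on the point.

\begin{lemma}\label{lem_vote}
Let $h_1,\dots,h_n:\X\to[0,\infty)$ be continuous and convex. There is a $\bz\in\X$ such that, for every $\bx\in\X$,
\begin{equation}\label{eq_vote}
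 \sum_{i:\,h_i(\bx)<h_i(\bz)}h_i(\bz)\le\frac d{d+1}\sum_{i=1}^nh_i(\bz).
\end{equation}
\end{lemma}

The next lemma is the main geometric step.

\begin{lemma}[Consensus Error]\label{lem_center}
Suppose (B1) holds, $k\ge d+1$ and $0<\epsilon\le\frac12$. For any proposals $\{\bp_S\}\subseteq\X$ that are invariant under reordering $S$, the hulls \eqref{eq_hull} with $\Lambda=\kappa\epsilon^{-d}$ satisfy
\[
 \min_{\bz\in\X}\frac1n\sum_{i=1}^n\dist(\bz,\Z_i)\le\frac{4d\epsilon}k .
\]
If $4d\epsilon/k<1/n$, then the minimum is zero.
\end{lemma}

\begin{rem}
Without trimming, any $d+1$ hulls share a proposal, so Helly's theorem gives a common point. That argument takes $\Lambda=n^{k-1}$, which makes \eqref{eq_jensen} useless in a large network. In Lemma \ref{lem_center}, $\Lambda$ does not depend on $n$.
\end{rem}

All our rates are expressed through the function
\begin{equation}\label{eq_psi}
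 \Psi(M)=M\big(1+\theta(M)^d\big),\qquad
 \theta(M)=\min\Big\{\frac nk,\ \Big(\frac T{kM}\Big)^{\frac1{d+1}}\Big\}.
\end{equation}
It is increasing, and $\Psi(aM)\le a\Psi(M)$ for $a\ge1$.

\begin{lemma}[From Groups to the Network]\label{lem_reduction}
Suppose Assumptions A and B hold. Run Algorithm \ref{alg1} with any order-invariant proposals in $\X$ in Step \ref{line_prop}, and let $M=\Delta+\sum_{t=1}^T\mu_t$. Then
\[
 \sum_{t=1}^Te_t(\bx_t)=O_d\big(\Psi(M)\big).
\]
\end{lemma}

\begin{rem}
Lemma \ref{lem_reduction} makes no reference to path length. Any online rules under which groups of $d+1$ agents have mean error $o(T)$ give error $o(T)$ for the network, uniformly over networks with $\Delta=o(T)$. The proof uses only that the $e_{i,t}$ are convex, $1$-Lipschitz and $[0,1]$-valued. It therefore also applies to such errors when they have no common zero, as with jointly infeasible constraints.
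\end{rem}

\subsection{Upper and Lower Bounds}
\begin{theorem}\label{thm_upper}
Suppose Assumptions A and B hold, and $k\ge d+1$. For every $T$, Algorithm \ref{alg1} satisfies
\[
 [\Reg]_++\Fit\le[\Reg]_++\Viol=O_d\Big(\Psi\big(\Delta(1+C_T^{(k)})\big)\Big).
\]
\end{theorem}

\begin{rem}
Take $k=d+1$. Since the left side is also at most $2T$, both regret and fit are
\[
 O_d\Big(T^{\frac d{d+1}}\big(\Delta(1+C_T^{(d+1)})\big)^{\frac1{d+1}}\Big)
\]
for every $n$. They are also $O_d(n^d\Delta(1+C_T^{(d+1)}))$, with no explicit dependence on $T$. For $k\ge n$, the theorem recovers the bound $O_d(\Delta(1+C_T^*))$ obtained by playing the delayed global minimizer.
\end{rem}

The next theorem shows that the group size $d+1$ and the function $\Psi$ are both necessary. It allows randomization, unlimited computation and messages of any size.

\begin{theorem}\label{thm_lower}
Let the graph be $\delta$-separated, with $n\ge8d$ nodes, and let $\X\subset\R^d$ be a regular simplex with unit edges. For every algorithm, there are instances satisfying Assumption B, with zero losses and scalar affine constraints, for which the following hold.
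\begin{enumerate}
\item[(a)] If $k\le d$, then $C_T^{(k)}=0$ and $\ \E\,\Fit\ge\dfrac{T}{128(d+1)}$.
\item[(b)] If $k\ge d+1$, then for any prescribed $C\in[3,T/\delta]$, we have $C_T^{(k)}\le C$ and $\ \E\,\Fit\ge\dfrac{\Psi(\delta C)}{1536\,d}$.
\end{enumerate}
\end{theorem}

\begin{rem}
Consider a graph with $n\ge8d$ and $\delta=\Omega(\Delta)$, and let $k\ge d+1$ and $3\le C\le T/\Delta$. By the two theorems, the minimax value of $[\Reg]_++\Fit$ over instances with $C_T^{(k)}\le C$ is $\Theta_d(\Psi(\Delta C))$. In particular, no fixed group size improves the exponent $d/(d+1)$ uniformly in $n$.
\end{rem}

Finally, we return to the feedback and communication used by the algorithm of \cite{sharma}. Let $\mathbf W$ be a symmetric doubly stochastic matrix supported on the edges and the diagonal, with second largest singular value $\sigma<1$. Let $\nabla f_{i,t}$ and $\nabla v_{i,t}$ denote subgradients of norm at most $1$. From a common starting point, the agents iterate
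\begin{equation}\label{eq_gossip}
 \bx_{i,t+1}=\sum_{j=1}^n[\mathbf W]_{ij}\,
 \mathcal P_\X\Big(\bx_{j,t}-\eta\big(\gamma\nabla f_{j,t}(\bx_{j,t})+\nabla v_{j,t}(\bx_{j,t})\big)\Big).
\end{equation}
This is distributed gradient descent, as in \cite{shahrampour}, on a penalized loss. It uses neither the groups nor $f_t^*$.

\begin{theorem}\label{thm_gossip}
Suppose Assumptions A and B hold, $C_T^{(d+1)}\le C$, and $c=\frac{1+C}{(1-\sigma)T}\le1$. Choose
\[
 \gamma=c^{\frac1{2d+6}},\qquad N=\big\lceil(1+C)\,c^{-\frac{d+1}{d+3}}\big\rceil,\qquad
 \eta=\tfrac14\sqrt{N(1-\sigma)/T}.
\]
Then the iteration \eqref{eq_gossip} satisfies $[\Reg]_++\Viol=O_d\big(T\,c^{1/(2d+6)}\big)$.
\end{theorem}

\begin{rem}
With a spectral gap bounded away from zero, a known bound $C_T^{(d+1)}=o(T)$ thus gives sublinear regret and fit from gradient feedback and one vector per message, uniformly in $n$. By Theorem \ref{thm_lower}(a), $d+1$ is the exact threshold in this model too. We do not claim that the exponent in Theorem \ref{thm_gossip} is optimal.
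\end{rem}

\section{Conclusion}\label{sec_conc}
When the fit is averaged over the agents, slow movement of the global solution is more than is needed. Slow movement for groups of $d+1$ agents suffices, and smaller groups do not. We determined the resulting minimax rate up to factors that depend only on the dimension. These factors are $d^{O(d)}$ in our proofs, and we have not optimized them. The optimal exponent under gradient feedback and short messages remains open.

\newpage
\appendix
\section{Proofs of the Intermediate Lemmas}

\subsection{Proof of Lemma \ref{lem_vote}}
For $\bx\in\X$, let $F_\bx$ be the set of $\bz\in\X$ that satisfy \eqref{eq_vote}. The function $\bz\mapsto h_i(\bz)\mathbf 1\{h_i(\bx)<h_i(\bz)\}$ is a nonnegative continuous function times the indicator of an open set. It is therefore lower semicontinuous, and $F_\bx$ is closed.

Let $\bz$ lie in the convex hull of a finite subset of $\X$. By Carath\'eodory's theorem, it lies in the hull of $d+1$ of these points, say $\bx_1,\dots,\bx_{d+1}$, with repetitions allowed. By convexity, $h_i(\bz)\le\max_lh_i(\bx_l)$ for every $i$. So the $d+1$ sets
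\[
 I_l=\{i:h_i(\bx_l)\ge h_i(\bz)\}
\]
cover $[n]$. One of them satisfies $\sum_{i\in I_l}h_i(\bz)\ge\frac1{d+1}\sum_ih_i(\bz)$, which says that $\bz\in F_{\bx_l}$. Lemma \ref{lem_kkm} now gives a point that lies in every $F_\bx$. \qed

\subsection{Proof of Lemma \ref{lem_center}}
Put $h_i=\dist(\cdot,\Z_i)$, which takes values in $[0,1]$ on $\X$. Let $\bz$ be given by Lemma \ref{lem_vote}. If all the $h_i(\bz)$ vanish, there is nothing to prove. Otherwise, define
\[
 \pi_i=\frac{h_i(\bz)}{\max_jh_j(\bz)},\qquad \pi=\frac1n\sum_i\pi_i,\qquad Q(i)=\frac{\pi_i}{n\pi}.
\]
We have $\pi\ge\frac1n\sum_ih_i(\bz)$ and $\pi\ge1/n$. Both claims of the lemma therefore follow once we show that $\pi\le4d\epsilon/k$.

\emph{Separating halfspaces.} If $\pi_i>0$, then $h_i$ is differentiable at $\bz$, with gradient $\mathbf a_i=(\bz-\mathcal P_{\Z_i}(\bz))/h_i(\bz)$. The open halfspace $H_i=\{\bx:\langle\mathbf a_i,\bx-\bz\rangle<0\}$ contains $\Z_i$. It follows that
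\begin{equation}\label{eq_depth}
 \Prb(\bp_S\notin H_i\mid i_1=i)\le1/\Lambda.
\end{equation}
Indeed, otherwise the normalized indicator of this event would be an admissible weight in \eqref{eq_hull}, and it would give a point of $\Z_i$ outside $H_i$.

Suppose that $\bx\in\X$ lies in $H_i$ for all $i$ in a set $I$. For small $\tau>0$, the point $\bx'=\bz+\tau(\bx-\bz)\in\X$ has $h_i(\bx')<h_i(\bz)$ for all $i\in I$. By \eqref{eq_vote}, $Q(I)\le d/(d+1)$. Lemma \ref{lem_kalai}, applied to the sets $\X\cap H_i$, now shows that for $j_1,\dots,j_{d+1}$ drawn independently from $Q$,
\begin{equation}\label{eq_empty}
 \Prb\big(\X\cap H_{j_1}\cap\dots\cap H_{j_{d+1}}=\emptyset\big)\ge(d+1)^{-(d+1)}.
\end{equation}

\emph{Counting in two ways.} Draw $S$ uniformly, and mark each position $l\in[k]$ independently with probability $\pi_{i_l}$. The number $N$ of marked positions has the distribution $\mathrm{Bin}(k,\pi)$. Given the set of marked positions, the agents in them are independent with law $Q$. Call a marked position $l$ \emph{bad} if $\bp_S\notin H_{i_l}$, and let $B$ be the number of bad positions. By order invariance and \eqref{eq_depth},
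\begin{equation}\label{eq_badup}
 \E B=\frac kn\sum_{i:\,\pi_i>0}\pi_i\,\Prb(\bp_S\notin H_i\mid i_1=i)\le\frac{k\pi}\Lambda.
\end{equation}

For a lower bound, form $\lfloor N/(d+1)\rfloor$ disjoint batches of $d+1$ marked positions, in increasing order. If the halfspaces of a batch have no common point in $\X$, then the batch contains a bad position, because $\bp_S\in\X$. Using \eqref{eq_empty}, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we get
\begin{equation}\label{eq_badlow}
 \E B\ge\frac{\E\lfloor N/(d+1)\rfloor}{(d+1)^{d+1}}
 \ge\frac{\E[N\mathbf 1\{N\ge d+1\}]}{\kappa}
 =\frac{k\pi}\kappa\,\Prb\big(\mathrm{Bin}(k-1,\pi)\ge d\big).
\end{equation}
Comparing \eqref{eq_badup} and \eqref{eq_badlow} gives $\Prb(\mathrm{Bin}(k-1,\pi)\ge d)\le\kappa/\Lambda=\epsilon^d$.

Let $r=\lfloor(k-1)/d\rfloor\ge1$, so that $k\le d(r+1)\le2dr$. Among $k-1$ trials, choose $d$ disjoint sets of $r$ trials. The probability that each of these sets contains a success is at least $(1-e^{-r\pi})^d$. Hence $1-e^{-r\pi}\le\epsilon$. Since $\epsilon\le\frac12$, this gives $r\pi\le-\ln(1-\epsilon)\le2\epsilon$, and so $\pi\le4d\epsilon/k$. \qed

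\subsection{Proof of Lemma \ref{lem_reduction}}
Let $V_t=\frac1n\sum_i\dist(\bx_t,\Z_{i,t})$. Apply \eqref{eq_jensen} with $h=e_{i,t}$, and average over $i$:
\begin{equation}\label{eq_round}
 e_t(\bx_t)\le V_t+\kappa\,\epsilon_t^{-d}\mu_t .
\end{equation}
Since $0\le\mu_s\le1$, we have $\sum_{s\le t}\mu_s\le M_t\le M$ for $t\le T$. Put
\[
 \vartheta=\min\big\{1/\epsilon_0,\ (T/(kM))^{1/(d+1)}\big\}\le5d\,\theta(M).
\]

We first sum $V_t$. As $4d\epsilon_0/k<1/n$, Lemma \ref{lem_center} gives $V_t=0$ whenever $\epsilon_t\le\epsilon_0$. In every other round $t\le T$, we have $\epsilon_0<\epsilon_t\le(kM/t)^{1/(d+1)}$, and hence $t\le T_0:=kM\vartheta^{d+1}$. By Lemma \ref{lem_center} again,
\begin{equation}\label{eq_sumV}
 \sum_{t=1}^TV_t\le\frac{4d}k\sum_{1\le t\le T_0}\Big(\frac{kM}t\Big)^{\frac1{d+1}}
 \le\frac{8d}k(kM)^{\frac1{d+1}}T_0^{\frac d{d+1}}=8dM\vartheta^d.
\end{equation}

For the second term of \eqref{eq_round}, the definition of $\epsilon_t$ gives
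\[
 \epsilon_t^{-d}\le2^d+\min\big\{\epsilon_0^{-d},\ (T/(kM_t))^{d/(d+1)}\big\}.
\]
Since $M_t\ge\sum_{s\le t}\mu_s$, comparison with an integral yields
\[
 \sum_{t=1}^T\mu_tM_t^{-\frac d{d+1}}\le\int_0^Mx^{-\frac d{d+1}}\,dx=(d+1)M^{\frac1{d+1}}.
\]
Therefore
\begin{equation}\label{eq_summu}
 \sum_{t=1}^T\epsilon_t^{-d}\mu_t
 \le2^dM+\min\Big\{M\epsilon_0^{-d},\ (d+1)M\Big(\frac T{kM}\Big)^{\frac d{d+1}}\Big\}
 \le2^dM+(d+1)M\vartheta^d.
\end{equation}
Combining \eqref{eq_round}--\eqref{eq_summu}, we obtain
\[
 \sum_{t=1}^Te_t(\bx_t)\le2^d\kappa M+\big(8d+(d+1)\kappa\big)(5d)^dM\,\theta(M)^d,
\]
which is $O_d(\Psi(M))$. \qed

\section{Proofs of the Theorems}

\subsection{Proof of Theorem \ref{thm_upper}}
The proposals are order invariant, because the sets $\Y_{S,t}$ are and the chasing rule is deterministic. Let $\by_{S,t}\in\Y_{S,t}$ be the output of this rule for each $t\le T$. Since $e_{i_1,t}$ is $1$-Lipschitz and vanishes at $\by_{S,t}$,
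\[
 e_{i_1,t}(\bp_{S,t})\le\|\by_{S,t}-\by_{S,t-\Delta}\|\le\sum_{s=t-\Delta+1}^t\|\by_{S,s}-\by_{S,s-1}\|.
\]
Each step is counted for at most $\Delta$ values of $t$. An optimal path in \eqref{eq_groupvar} starts within distance $1$ of $\bx_0$. So Lemma \ref{lem_chase} bounds the total movement of $\by_{S,t}$ by $d(1+C_S)$. Averaging over $S$,
\[
 M=\Delta+\sum_{t=1}^T\mu_t\le(d+1)\,\Delta\big(1+C_T^{(k)}\big).
\]
The theorem follows from \eqref{eq_error}, Lemma \ref{lem_reduction} and the properties of $\Psi$. \qed

\subsection{Proof of Theorem \ref{thm_lower}}
Let $\mathbf w_0,\dots,\mathbf w_d$ be the vertices of $\X$, with barycentric coordinates $\lambda_0,\dots,\lambda_d$. The height of the simplex is $\sqrt{(d+1)/(2d)}>\frac12$, so each $\lambda_l/2$ is $1$-Lipschitz. Every constraint function below is one of the $\lambda_l/2$, or is zero if it is not specified. These functions are nonnegative on $\X$. With $\bar g_t=\frac1n\sum_ig_{i,t}$, we thus have
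\begin{equation}\label{eq_fitlow}
 \Fit\ge\frac1n\sum_{j\in\B}\sum_{t=1}^T\bar g_t(\bx_{j,t}).
\end{equation}

Time is divided into blocks of $\delta$ rounds. The constraints are constant within a block, and only agents in $\A$ have nonzero ones. The actions of an agent in $\B$ during a block therefore depend only on earlier blocks and on the algorithm's randomness. We construct random instances in which the bound on $C_T^{(k)}$ holds for every outcome. A lower bound on the expected fit then holds for at least one fixed instance.

\medskip
\emph{Part (a).} Choose disjoint classes $\A_0,\dots,\A_d\subseteq\A$, each of size $pn=\lfloor n/(4(d+1))\rfloor$. Since $n\ge4(d+1)$, we have $p\ge1/(8(d+1))$. In each block, draw an independent uniform index $J\in\{0,\dots,d\}$. For every $l\ne J$, the agents in $\A_l$ receive the constraint function $\lambda_l/2$. The vertex $\mathbf w_J$ is feasible.

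A group of at most $d$ agents misses some class $\A_l$, and can stay at $\mathbf w_l$ forever. Hence $C_T^{(k)}=0$. For any action $\bx$ that is independent of the current $J$,
\[
 \E\,\bar g_t(\bx)=\frac p2\cdot\frac d{d+1}\ge\frac p4.
\]
Since $|\B|\ge n/4$, \eqref{eq_fitlow} gives $\E\,\Fit\ge pT/16\ge T/(128(d+1))$.

\medskip
\emph{Part (b).} Here $d$ small classes usually pull the action towards one vertex, and all of $\A$ occasionally forbids that vertex.

\emph{Parameters.} Write $\theta=\theta(\delta C)$ and $\bar\theta=\max\{1,\theta\}$. Let $\rho=1/(k\theta)$ if $\theta>1$, and $\rho=1$ otherwise. Then $1/n\le\rho\le1$. Choose disjoint classes $\A_1,\dots,\A_d\subseteq\A$, each of size $pn=\lceil\rho n/(8d)\rceil$. They fit inside $\A$, since their total size is at most $n/8+d\le n/4$. Because $\rho n\ge1$, we also have
\[
 \rho/(8d)\le p\le\rho.
\]
Use $N=\lfloor C\bar\theta^d/3\rfloor$ epochs, each of $L=\lceil2/\rho\rceil\le3/\rho$ blocks. As $C\ge3$, we have $N\ge C\bar\theta^d/6$. The epochs take at most $\delta C\bar\theta^d/\rho$ rounds. This equals $k\delta C\theta^{d+1}\le T$ if $\theta>1$, and $\delta C\le T$ otherwise. All constraints after the last epoch are zero.

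\emph{The instance.} In each epoch, one block is chosen uniformly and independently as the \emph{alarm}. In the alarm block, every agent in $\A$ receives $\lambda_0/2$, and $\mathbf w_1$ is feasible. In the other blocks, the agents in $\A_l$ receive $\lambda_l/2$ for $l=1,\dots,d$, and $\mathbf w_0$ is feasible.

\emph{Group-wise variation.} A group that misses a class $\A_l$ can stay at $\mathbf w_l$ forever. Any other group can use $\mathbf w_1$ during alarms and $\mathbf w_0$ otherwise, with path length at most $2N$. By a union bound over positions, a random group meets all $d$ classes with probability at most $\min\{1,(kp)^d\}\le\bar\theta^{-d}$. Hence
\[
 C_T^{(k)}\le2N\bar\theta^{-d}\le C.
\]

\emph{Fit.} Call the $b$-th block of an epoch \emph{open} if $b\le L-1$ and no earlier block of that epoch was the alarm. Given the earlier blocks, an open block is the alarm with probability $1/(L-b+1)\in[1/L,1/2]$. So, in an open block, an action $\bx$ of an agent in $\B$ has conditional expected value of $\bar g_t(\bx)$ at least
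\[
 \frac1L\cdot\frac{\lambda_0(\bx)}8+\frac12\cdot\frac{p\,(1-\lambda_0(\bx))}2
 \ge\min\Big\{\frac1{8L},\frac p4\Big\}\ge\frac\rho{32d}.
\]
The expected number of open blocks in an epoch is $\sum_{b=1}^{L-1}(L-b+1)/L\ge L/2\ge1/\rho$. By \eqref{eq_fitlow},
\[
 \E\,\Fit\ge\frac14\cdot\frac{N\delta}{32d}\ge\frac{\delta C\,\bar\theta^d}{768d}\ge\frac{\Psi(\delta C)}{1536d},
\]
where the last step uses $1+\theta^d\le2\bar\theta^d$. \qed

\subsection{Proof of Theorem \ref{thm_gossip}}
\emph{A piecewise constant comparator.} Take $k=d+1$. Choose optimal paths $\bu_{S,t}$ in \eqref{eq_groupvar}, invariant under reordering $S$. The mean distance traveled up to time $t$ is nondecreasing in $t$ and lies in $[0,C]$. We can therefore split $[T]$ into at most $N$ intervals, within each of which the mean distance traveled is at most $C/N$.

For an interval that starts at time $s$, apply Lemma \ref{lem_center} to the proposals $\{\bu_{S,s}\}$, with $\epsilon=\gamma^2/2$. Let $\bu_t$ be the resulting point for all $t$ in the interval. Since $e_{i_1,t}(\bu_{S,s})\le\|\bu_{S,s}-\bu_{S,t}\|$, inequality \eqref{eq_jensen} gives
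\begin{equation}\label{eq_comp}
 e_t(\bu_t)\le4\epsilon+\kappa\epsilon^{-d}\,C/N\le(2+2^d\kappa)\gamma^2.
\end{equation}
Here we used $C/N\le c^{(d+1)/(d+3)}=\gamma^{2(d+1)}$.

\emph{Local updates.} The rest is the usual analysis of distributed gradient descent. Put $F_{i,t}=\gamma f_{i,t}+v_{i,t}$, which is convex and $2$-Lipschitz, and $D_t(\bu)=\frac1n\sum_i\|\bx_{i,t}-\bu\|^2\le1$. The projection is nonexpansive, and mixing with $\mathbf W$ does not increase the mean squared distance to a point. Hence
\[
 D_{t+1}(\bu_t)\le D_t(\bu_t)-\frac{2\eta}n\sum_i\big(F_{i,t}(\bx_{i,t})-F_{i,t}(\bu_t)\big)+4\eta^2.
\]
Telescoping within each interval gives
\begin{equation}\label{eq_own}
 \sum_{t=1}^T\frac1n\sum_i\big(F_{i,t}(\bx_{i,t})-F_{i,t}(\bu_t)\big)\le\frac N{2\eta}+2\eta T.
\end{equation}

\emph{Network error.} Let $\bar\bx_t$ be the mean action, and $\xi_t=(\frac1n\sum_i\|\bx_{i,t}-\bar\bx_t\|^2)^{1/2}$. Each local step has length at most $2\eta$. So $\xi_1=0$ and $\xi_{t+1}\le\sigma(\xi_t+2\eta)$, which gives $\xi_t\le2\eta\sigma/(1-\sigma)$. By the Lipschitz property,
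\[
 \frac1{n^2}\sum_{i,j}F_{i,t}(\bx_{j,t})\le\frac1n\sum_iF_{i,t}(\bx_{i,t})+4\xi_t.
\]

\emph{Conclusion.} Since $\gamma\le1$, we have $\frac1n\sum_iF_{i,t}(\bu_t)\le\gamma f_t^*+2e_t(\bu_t)$. Together with \eqref{eq_own} and the choice of $\eta$, this yields
\[
 \gamma\Reg+\Viol\le\frac N{2\eta}+\frac{8\eta T}{1-\sigma}+2\sum_{t=1}^Te_t(\bu_t)
 =4\sqrt{\frac{NT}{1-\sigma}}+2\sum_{t=1}^Te_t(\bu_t).
\]
The choice of $N$ gives $N/((1-\sigma)T)\le2\gamma^4$. By \eqref{eq_comp}, the right side is therefore $O_d(\gamma^2T)$. As $\Viol\ge0$, we get $[\Reg]_+=O_d(\gamma T)$. As $\Reg\ge-T$ by (B1) and (B2), we also get $\Viol=O_d(\gamma T)$. \qed

\end{document}
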